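\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\In}{\mathrm{In}}
\newcommand{\Done}{\mathrm{Done}}
\newcommand{\New}{\mathrm{New}}
\newcommand{\Link}{\mathrm{Link}}
\newcommand{\Pend}{\mathrm{Pend}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\eps}{\varepsilon}
\newenvironment{code}{\begin{tabbing}\quad\=\quad\=\quad\=\quad\=\kill}{\end{tabbing}}

\title{Concurrent Disjoint Set Union with Reads and Writes Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient wait-free algorithms for disjoint set union rely on compare and swap (CAS). We show that polylogarithmic amortized cost needs no synchronization primitive at all. We give a deterministic, linearizable, bounded wait-free algorithm for $n$ elements and $p\le n$ asynchronous processes that only reads and writes registers of $O(\log n)$ bits. A \emph{find} returns the smallest element of a set in $O(\log^2 n)$ steps in the worst case. A \emph{unite}, which returns no value, takes $O(\log^{13}n)$ amortized steps under every schedule. The algorithm uses polynomially many registers and a fixed table of polynomial size. We do not construct the table explicitly; we prove that with high probability a random table is good for all executions at once. The algorithm also runs in asynchronous message-passing systems in which clients and a minority of servers may crash, where CAS has no deterministic implementation. Finally, we show that balanced linking cannot give such a result: every deterministic wait-free linearizable read/write algorithm has an execution in which one element has $p$ different representatives.
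\end{abstract}

\section{Introduction}

Wait-free data structures usually settle conflicts by letting one process win. Compare and swap (CAS) picks the winner in one step. Reads and writes cannot pick one deterministically, even between two processes \cite{H91}. Some objects do not need a winner, because their updates commute, and these can be built from read/write registers \cite{AH90}. Whether they can be built \emph{efficiently} is much less well understood. Polylogarithmic bounds are known for max registers, counters, and snapshots \cite{AAC12,AACE15,BHMT20}. These constructions pass information up a fixed tree or circuit. They do not say how to maintain a linked structure whose shape depends on the operations.

A basic structure of the latter kind solves the \emph{disjoint set union} problem. There are $n$ elements, initially in singleton sets. The operation $\textit{unite}(x,y)$ merges the sets of $x$ and $y$, and $\textit{find}(x)$ returns a representative of the set of $x$. The query $\textit{same-set}(x,y)$ reports whether two elements are together. Sequentially, a forest with balanced linking and path compression gives an inverse-Ackermann amortized bound \cite{T75}.

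Anderson and Woll \cite{AW91} gave the first wait-free algorithm. It uses CAS, and its cost per operation can be linear in the number $p$ of processes. Jayanti and Tarjan \cite{JT21}, in work partly joint with Boix-Adser\`a \cite{JTB19}, reduced the total work of $m$ operations to
\[
O\Bigl(m\Bigl(\alpha\bigl(n,\tfrac{m}{np}\bigr)+\log\bigl(\tfrac{np}{m}+1\bigr)\Bigr)\Bigr).
\]
Their deterministic algorithm uses a double CAS, and their randomized algorithms use CAS. They asked for an efficient deterministic algorithm with the weaker of these primitives, and they proposed message passing as a further setting. Other work has compared variants of these algorithms experimentally \cite{AFK19} and has treated synchronous batches of operations \cite{STTW16}.

We ask whether any synchronization primitive is needed. The question also bears on message passing: an asynchronous network with crashes can emulate registers \cite{ABD95}, but it cannot emulate CAS deterministically \cite{FLP85}.

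If the representative of a set is its smallest element, then unites commute. The construction of Aspnes and Herlihy \cite{AH90} then gives a read/write algorithm, at a cost polynomial in $p$. The closest earlier result is the snapshot of Aspnes, Attiya, Censor-Hillel, and Ellen \cite{AACE15}. With it, a process obtains a consistent list of all unites in polylogarithmically many steps. But the process must still compute the connected components of that list. This is free only if one step can read a register as large as the whole partition. With registers of logarithmic size, the natural method is to take the latest published forest and apply the unites it lacks, of which there may be $p$. One can instead simulate CAS by randomized consensus, but against an adaptive scheduler one consensus among $p$ processes costs $\Theta(p^2)$ total steps \cite{AC08}. We know of no earlier deterministic algorithm with small registers whose amortized cost is polylogarithmic in $n$ and sublinear in $p$.

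We give a deterministic algorithm that uses only registers of $O(\log n)$ bits. For $p\le n$, every execution of $m$ operations, $u$ of them unites, does
\[
O\bigl(m\log^2 n+\min\{u,np\}\log^{13}n\bigr)
\]
work. Each query takes $O(\log^2n)$ steps and writes nothing. The polylogarithmic bound for unites is only amortized; a single unite takes $O(p\log^2n+\log^3n)$ steps. The algorithm needs polynomial space and a read-only table, depending only on $n$, whose existence we prove by the probabilistic method. We have not tried to minimize the exponent.

The algorithm passes each unite down a tree of \emph{rooms}, whose capacities shrink geometrically. The processes in a room share a set of edges that remain to be contracted. They use locks, but never wait for one. A room is worked on only while it has many more edges than occupants, and we arrange that each lock obstructs few edges. Thus most of the edges can be removed no matter which occupants stall. The occupants cannot agree on which edges are left, or on the forest they have built. Their disagreement is itself a small set of edges, however, and we hand it to the next room as additional input. The last room holds one process and polylogarithmically many edges, which that process finishes alone.

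Several ingredients have precedents. Our versioned sets are the snapshots of \cite{AACE15}, built over keys in place of processes. Grouping processes by the sizes of their views is due to Attiya and Rachman \cite{AR98}. The principle that a stalled process should obstruct few tasks comes from Borowsky and Gafni \cite{BG93}. We also draw on the logarithmic method \cite{BS80}, on sparsification \cite{EGIN97}, and on the use of fixed random strings for task allocation \cite{AW97,ABGG12}.

Section 2 gives the model, and Section 3 builds two tools. Section 4 describes the data structure, and Section 5 describes the work done inside a room. Section 6 proves correctness. Section 7 proves the upper bounds. Section 8 shows that linking by rank or size is impossible in this model. Section 9 lists open problems.

\section{Concurrency Model}

The elements are $0,\dots,n-1$, and there are $p$ processes, where $2\le p\le n$. The processes share atomic multi-writer registers of $O(\log n)$ bits, initially zero. A \emph{step} is one read or write of a register. An adversary with complete knowledge of the algorithm chooses the operations and the order of all steps, and it may stop any process forever. The \emph{total work} counts all steps, including those of unfinished operations.

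An algorithm is \emph{linearizable} \cite{HW90} if each operation appears to take effect at one instant between its call and its return. It is \emph{bounded wait-free} if there is a bound on the number of steps of each operation.

A unite returns no value. This is necessary: if it reported whether it had merged two sets, two processes could use it to solve consensus.

We set $\lambda=\lceil\lg n\rceil+3$, where $\lg$ is the base-two logarithm. We encode tuples in fields of fixed width and order them lexicographically.

We use two published constructions. A \emph{max register} holds an integer in $[0,k]$, and a read returns the largest value written so far. A \emph{max array} is a pair of max registers with a \emph{scan} that reads both atomically. Both have deterministic, linearizable, wait-free implementations from $k^{O(1)}$ one-bit registers, for any number of processes. An operation on a max register takes $O(\log k)$ steps, and a read writes nothing \cite{AAC12}. An operation on a max array takes $O(\log^2k)$ steps (\cite{AACE15}, with its erratum). Since they are linearizable, we treat these operations as atomic.

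\section{Versioned Sets and Locks}

A \emph{versioned set} holds keys of $O(\lambda)$ bits. At each time it has a \emph{current version}, which is a set of keys, initially empty.

\begin{lemma}\label{lem:set}
A versioned set can be implemented from $n^{O(1)}$ registers with the following properties.
\begin{enumerate}
\item[(i)] The current version only grows, so a version is identified by its size.
\item[(ii)] When an insertion ends, its key is in the current version.
\item[(iii)] If a key is in version $\sigma$, then some insertion of that key began before $\sigma$ became current.
\end{enumerate}
An insertion takes $O(\lambda^3)$ steps. Reading the size of the current version is atomic and takes $O(\lambda)$ steps. Given the size of any past or current version, one can count its keys below a given key, or select its $i$th key, with $O(\lambda)$ reads.
\end{lemma}

\begin{proof}
Take the complete binary trie on the keys. Each internal node $z$ has a max array, with one component per child, and an array $T_z$ of registers. There is also one max register $R$.

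An insertion sets $s=1$ and visits the proper ancestors $z$ of its leaf from the bottom up. At $z$ it writes $s$ into the component for the child it came from, and scans to obtain $(i,j)$. It writes $(i,j)$ into $T_z[i+j]$ and sets $s=i+j$. After the root, it writes $s$ into $R$.

Let $S_z[0]$ be empty. For a leaf $z$, let $S_z[1]$ contain its key. Once $T_z[i+j]=(i,j)$ has been written, let $S_z[i+j]=S_{\mathit{left}(z)}[i]\cup S_{\mathit{right}(z)}[j]$. Any two scans of a max array are comparable componentwise, so all writes to an entry of $T_z$ agree. By induction on height, the sets $S_z[s]$ are nested, $|S_z[s]|=s$, and $S_z[s]$ contains only keys whose insertion had begun when it was defined. The set carried by an insertion always contains the inserted key.

The current version is $S_{\mathit{root}}[R]$. Counting and selection follow one path down the arrays $T_z$.
\end{proof}

We refer to the following consequence as \emph{causality}. If a key is in version $\sigma$, then it has an insertion such that $\sigma$ contains every version of this set that the inserter had read, and every key it had inserted, before that insertion.

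A \emph{try-lock} serves users with distinct identifiers of $2\lambda$ bits. A try either fails or acquires the lock, which the user later releases. A \emph{use} lasts from the start of a try to the end of the failure or release.

\begin{lemma}\label{lem:lock}
A try-lock can be implemented from $n^{O(1)}$ registers with $O(\lambda)$ steps per try or release. At most one user holds it at a time, and a try fails only if it overlaps another use.
\end{lemma}

\begin{proof}
We use a tournament tree \cite{PF77} with a leaf for each identifier and a flag at each node. A user climbs from its leaf. At each non-root node it sets the flag and then reads the sibling's flag, failing if that is set. It acquires the lock on reaching the root. On failure or release it clears its flags from the top down.

By induction on height, each node has at most one user at a time. Indeed, two users at a node would have come from different children and would still hold those children's flags. The one that read second would then have failed. A failure requires a flag set by an overlapping use.
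\end{proof}

\section{The Data Structure}

\subsection{Rooms}

Let $H$ be the least integer with $\lambda^{H-1}\ge n^2$. Then $2\le H\le\lambda$ and $H\lg\lambda=O(\lambda)$. The data structure is a tree of \emph{rooms} on levels $0,\dots,H$. The root, on level $0$, is the \emph{log}. Each room has a versioned set, whose keys we call \emph{facts}. A \emph{view} of a room is a nonempty version that is current at some time.

A unite whose arguments are not already together becomes a \emph{visitor}. It records its arguments $x,y$ as a fact $\f{out}(x,y)$ in the log, and then passes through one room on each level. If it leaves a room with view $\sigma$, its first insertion into the facts of the next room is $\f{enter}(|\sigma|)$.

Thus every view $\tau$ below the log names at least one view of the parent room. Let $\tau^-$ be the smallest of these and $\tau^+$ the largest. As $\tau$ grows, $\tau^+$ can only grow and $\tau^-$ can only shrink. Let $E(\tau)$ be the view of the log reached by repeatedly applying ${}^+$. We write $x\equiv_\tau y$ if the pairs recorded in $E(\tau)$ connect $x$ and $y$.

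We use two integers $L,D=\Theta(\lambda)$, fixed in Sections 4.2 and 7.3 respectively. Let $\Delta=24\lambda^2(L+1)$, and for $1\le\ell\le H$ let
\[
q_\ell=\lambda^{H-\ell},\qquad w_\ell=\lambda(2D+1)q_\ell,\qquad
\theta_\ell=2^{19}D\Delta q_\ell,\qquad W_\ell=4\lambda\theta_\ell .
\]
Note that $q_\ell\le w_\ell\le\theta_\ell$. A room on level $\ell$ will admit at most $q_\ell$ visitors, whose views of the parent differ by less than $w_\ell$. It will receive at most $W_\ell$ edges, and it will close when at most $\theta_\ell$ of them remain.

A \emph{class} is a binary string of length at most $L$, and its \emph{depth} is its length. A room has a forest $F_c$ for each class $c$. This forest has two nodes, $v$ and $v^*$, for each element $v$. Both have the \emph{name} $v$, and we write $\bar r$ for the name of node $r$. The forest $F_\eps$ of the empty string is the \emph{top forest}. The other forests serve only to discard redundant edges. The facts are as follows.

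\begin{center}
\begin{tabular}{ll}
$\f{enter}(s)$ & a visitor came with the parent's view of size $s$\\
$\f{pin}(e,d,a,b)$ & edge $e$ has ends $a,b$ in its class of depth $d$\\
$\f{use}(c,v,e)$ & edge $e$ has registered at node $v$ of $F_c$\\
$\f{heavy}(c,v)$ & at least $\Delta$ edges have registered at node $v$ of $F_c$\\
$\f{link}(c,r,z,u)$ & node $r$ is the parent of $u$ in $F_c$; the link carries element $z$\\
$\f{out}(u,v)$ & the next level must connect $u$ and $v$\\
$\f{done}(e)$ & edge $e$ is no longer needed\\
$\f{closed}$ & visitors may leave
\end{tabular}
\end{center}

For a view $\sigma$, let $\phi_\sigma(u)$ be the name of the root of $u$ in the top forest formed by the links in $\sigma$. To keep track of smallest elements, let $\mu_\sigma(v)=v$ for views of the log. For other views let
\[
\mu_\sigma(v)=\min\bigl(\{\mu_{\sigma^+}(v)\}\cup\{z:\f{link}(\eps,r,z,u)\in\sigma,\ \bar r=v\}\bigr).
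\]

\subsection{Edges}

A \emph{point} is a pair $(i,u)$ of a level $i\ge1$ and an element $u$. In a view $\tau$ on level $\ell\ge i$, the \emph{position} of this point is the element given by
\[
\pos_\tau(\ell,u)=u,\qquad
\pos_\tau(i,u)=\phi_{\tau^+}\bigl(\pos_{\tau^+}(i,u)\bigr)\quad(i<\ell).
\]
That is, we pass $u$ through the top forests on levels $i,\dots,\ell-1$.

An \emph{edge} joins two points, and its \emph{level} is the smaller of their levels. Three kinds of facts in a room on level $\ell$ give rise to edges:
\begin{center}
\begin{tabular}{ll}
$\f{out}(u,v)$ & joins $(\ell+1,u)$ and $(\ell+1,v)$;\\
$\f{heavy}(\eps,v)$ & joins $(\ell,v)$ and $(\ell+1,v)$;\\
$\f{link}(\eps,r,z,u)$ & joins $(\ell+1,u)$ and $(\ell+1,\bar r)$.
\end{tabular}
\end{center}
We identify an edge with the string that records $\ell$, the kind of fact, and its fields other than $\eps$. We pad these strings to a common length $L=\Theta(\lambda)$.

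Let $\New(\sigma)$ be the set of edges of the first two kinds that arise from facts in $\sigma$, and let $\Link(\sigma)$ be the set of those of the third kind. Let $\Done(\sigma)=\{e:\f{done}(e)\in\sigma\}$. The \emph{input} $\In(\sigma)$ is empty for views of the log. For any other view $\tau$ it is
\begin{equation}\label{eq:in}
\In(\tau)=\bigl(\In(\tau^+)\setminus\Done(\tau^-)\bigr)\ \cup\ \New(\tau^+)\ \cup\ \bigl(\Link(\tau^+)\setminus\Link(\tau^-)\bigr).
\end{equation}
The three parts are disjoint. This definition is how the algorithm copes with disagreement. An edge is dropped only if all the entrants recorded in $\tau$ saw that it was done. A link that only some of them saw becomes an edge to be contracted again. The input is never stored; it is computed from the views when needed.

The \emph{pending} edges of $\sigma$ are $\Pend(\sigma)=\In(\sigma)\setminus\Done(\sigma)$. The \emph{clock} of $\sigma$ is $t(\sigma)=|\In(\sigma)|+|\sigma|$.

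\subsection{The Set Operations}

A visitor's \emph{identifier} has $2\lambda$ bits. It consists of its process number and the number of earlier visitors of that process, which we shall see is less than $n$. The children of a room $I$ are the rooms $(I,j,\pi)$, where $j$ is an integer and $\pi$ is a prefix of an identifier. Each room has a second versioned set, its \emph{door}. To \emph{knock}, a visitor inserts its identifier into the door and then reads the door's current size.

A visitor that reaches level $H$ with view $\tau$ builds a \emph{certificate}. It lists $\In(\tau)$ and forms the graph that joins, for each edge, the positions of its two points. For each non-isolated vertex it computes the minimum of $\mu_{\tau^+}$ over the vertex's component. The certificate consists of a reference to $\tau$ and a sorted array of these vertices with their minima. The visitor writes it into registers of its own and never changes it.

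Given a certificate $C$, the function $\textit{least}(C,x)$ computes $v=\pos_\tau(1,x)$. It returns the array entry for $v$ if there is one, and $\mu_{\tau^+}(v)$ otherwise.

A max register $\mathit{Pub}$ holds the size of the \emph{published} version of the log. Register $\mathit{Cert}[s]$ points to a certificate for the version of size $s$, and $\textit{least}(\mathit{Cert}[0],x)=x$. The operations are as follows, with \textit{reduce} defined in Section 5.

\begin{code}
$\textit{find}(x)$:\\
\> $s=\mathit{Pub}$; return $\textit{least}(\mathit{Cert}[s],x)$\\[6pt]
$\textit{same-set}(x,y)$:\\
\> $s=\mathit{Pub}$; return whether $\textit{least}(\mathit{Cert}[s],x)=\textit{least}(\mathit{Cert}[s],y)$\\[6pt]
$\textit{unite}(x,y)$:\\
\> if $\textit{same-set}(x,y)$ then return;\\
\> $I=$ the log; insert $\f{out}(x,y)$ into $I$; $\sigma=$ current view of $I$; $\pi=\eps$;\\
\> for $\ell=1$ to $H$ do\\
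\>\> $j=\lfloor t(\sigma)/w_\ell\rfloor$;\\
\>\> while a knock at $(I,j,\pi)$ returns more than $q_\ell$ do\\
\>\>\> extend $\pi$ by the next bit of the identifier;\\
\>\> $I=(I,j,\pi)$; insert $\f{enter}(|\sigma|)$ into $I$;\\
\>\> if $\ell<H$ then $\sigma=\textit{reduce}(I)$ else $\sigma=$ current view of $I$;\\
\> build a certificate $C$ from $\sigma$; $s=|E(\sigma)|$; $\mathit{Cert}[s]=C$; write $s$ into $\mathit{Pub}$
\end{code}

The while loop ends at the latest when $\pi$ is the whole identifier. At most $q_\ell$ visitors enter a room on level $\ell$, because the largest door version read by any of them contains all of their identifiers.

\section{Linking without Consensus}

Within a room we link roots by rank, under try-locks. The danger is a root of high degree, since a visitor that stalls while holding its lock would obstruct many edges. We therefore let fewer than $\Delta$ edges use the lock of any node $v$. Once $v$ is heavy, its neighbors are linked to $v^*$ instead. The node $v^*$ never gets a parent, so it needs no lock. An edge between two heavy roots moves to a deeper class, chosen by the next bit of the edge.

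\subsection{Moves}

In a view $\sigma$, a node of $F_c$ is \emph{heavy} if it is starred, or if it is a node $v$ with $\f{heavy}(c,v)\in\sigma$. Otherwise it is \emph{light}. Each pending edge $e$ has a \emph{move} in $\sigma$, given by the first of the following rules that applies.

\begin{enumerate}
\item If $e$ has no pin, pin it at depth $0$, with the positions in $\sigma$ of its two points as ends.
\end{enumerate}
Otherwise let $\f{pin}(e,d,a,b)$ be its deepest pin, and let $c$ be the first $d$ bits of $e$. Let $r$ and $s$ be the roots of $a$ and $b$ in $F_c$. In rules 3 and 4 we consider $r$ before $s$.
\begin{enumerate}
\setcounter{enumi}{1}
\item If $\bar r=\bar s$, insert $\f{done}(e)$.
\item If $v\in\{r,s\}$ is light and there are at least $\Delta$ facts $\f{use}(c,v,\cdot)$, insert $\f{heavy}(c,v)$.
\item If $v\in\{r,s\}$ is light and $\f{use}(c,v,e)$ is absent, insert it.
\item If $r$ or $s$ is light, link $r$ and $s$.
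\item Otherwise pin $e$ at depth $d+1$, with ends $\bar r,\bar s$.
\end{enumerate}
A class of depth $L$ contains only one edge, so none of its nodes collects $\Delta$ registrations. Hence rule 6 never applies at depth $L$.

To pin $e$, a visitor tries a lock belonging to $e$ in this room. If it succeeds, it reads a fresh view, and it inserts the pin unless $e$ already has one at that depth.

To link $r$ and $s$, it tries the lock of each of these nodes of $F_c$ that is light in $\sigma$. If it gets them all, it reads a fresh view $\rho$ and tests whether every locked node is a root in $\rho$. If so, it chooses a child $u$ and a parent $r'$:
\begin{itemize}
\item If one node is locked, it is $u$, and $r'$ is the starred node with the name of the other.
\item If both are locked, $u$ is one of smaller or equal rank and $r'$ is the other. On a tie the rank of $r'$ increases by one. Ranks are ordinary registers, protected by the locks.
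\end{itemize}
It then writes the fact $\f{link}(c,r',\mu_\rho(u),u)$ into a register $\mathit{par}[c,u]$ of the room. If $c\ne\eps$, it inserts $\f{out}(u,\overline{r'})$. Last, it inserts the link fact.

We call one execution of a move an \emph{attempt}. An attempt gives up as soon as a try fails. Every attempt ends by releasing the locks it holds.

\subsection{Rounds}

Visitors choose edges with a read-only table $X$. It has a row for each pair $(\mathit{id},k)$, where $k$ ranges up to a polynomial in $n$ given in Section 7.3. A row holds $D$ integers in $[0,2^L)$. For a room $I$ on level $\ell$ the procedure is as follows.

\begin{code}
$\textit{reduce}(I)$:\\
\> for $k=1,2,\dots$ do\\
\>\> $\sigma=$ current view of $I$; if $\f{closed}\in\sigma$ then return $\sigma$;\\
\>\> if $|\Pend(\sigma)|\le\theta_\ell$ then insert $\f{closed}$ into $I$\\
\>\> else for each entry $g$ of row $(\mathit{id},k)$ of $X$ do\\
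\>\>\> $e=$ edge number $g\bmod|\Pend(\sigma)|$ of $\Pend(\sigma)$, in sorted order from $0$;\\
\>\>\> attempt the move that $e$ has in $\sigma$
\end{code}

A \emph{round} is an iteration that takes the else branch. It starts at the instant $\sigma$ is read, and its $D$ moves are determined at that instant. A view is \emph{closed} if it contains $\f{closed}$. Nothing that we prove before Section 7.3 depends on the contents of $X$.

\section{Correctness}

\begin{lemma}\label{lem:mono}
If $\rho\subseteq\sigma$ are views of one room, then $\In(\rho)\subseteq\In(\sigma)$ and $E(\rho)\subseteq E(\sigma)$. Also $\Done(\sigma)\subseteq\In(\sigma)$.
\end{lemma}

\begin{proof}
Below the log we have $\sigma^-\subseteq\rho^-\subseteq\rho^+\subseteq\sigma^+$. The first two claims follow from this and (\ref{eq:in}) by induction on the level. If $e\in\Done(\sigma)$, then by causality $e$ was pending in a view contained in $\sigma$. This gives the third claim.
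\end{proof}

\begin{lemma}\label{lem:forest}
The following hold in each room.
\begin{enumerate}
\item[(i)] An edge has at most one pin per depth. An unstarred node is made a child by at most one attempt, and a starred node by none. Every path in a forest $F_c$ has at most $\lambda$ nodes.
\item[(ii)] Let $v$ be an unstarred node that is made a child. Every link into $v$ is in the fresh view read by the attempt that makes $v$ a child. Hence it is in every view containing the link out of $v$.
\item[(iii)] A view containing a link into $v^*$ in $F_c$ contains $\f{heavy}(c,v)$. A view containing $\f{link}(c,r,z,u)$ with $c\ne\eps$ contains $\f{out}(u,\bar r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
An attempt finishes its insertions before it releases its locks. So the next holder of a lock sees them in its fresh view. This gives the uniqueness claims in (i).

Order the attempts that link two unstarred nodes by the times of their fresh views. Each joins two distinct nodes that no earlier attempt has made children, and each sees their up-to-date ranks. This is sequential linking by rank, so a path has at most $\lg n+1$ unstarred nodes. It has at most one starred node.

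A link into an unstarred node $v$ is made under the lock of $v$, after a test that $v$ is a root. It is therefore complete before the attempt that makes $v$ a child gets that lock. This and causality give (ii). Part (iii) follows from causality, by induction on time when the heavy root in rule 5 is itself starred.
\end{proof}

We first show that the structure never connects too much.

\begin{lemma}\label{lem:sound}
For every view $\sigma$, we have $\mu_\sigma(u)\equiv_\sigma u$, and $\pos_\sigma(i,u)\equiv_\sigma u$ whenever the position is defined. The two points of each edge in $\In(\sigma)$ have equivalent positions.
\end{lemma}

\begin{proof}
We prove this together with three further claims. The ends of each pin in $\sigma$ are equivalent. So are the arguments of each $\f{out}$ fact. So are $u$, $\bar r$, and $z$ in each fact $\f{link}(c,r,z,u)$.

Use induction on the level, and within a room on time. All the claims hold for the log. The claims about positions and input edges follow from the claims for $\sigma^+$, since $E(\sigma)=E(\sigma^+)$.

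By causality, each pin, link, or $\f{out}$ fact in $\sigma$ was computed from earlier views, and the equivalences of those views persist by Lemma \ref{lem:mono}. A pin at depth $0$ joins the positions of an input edge. Every other such fact joins the names of ancestors of the two ends of a pin. A link out of $u$ carries $\mu_\rho(u)$ for an earlier view $\rho$. This proves the three further claims, and the claim about $\mu_\sigma$ follows from its definition.
\end{proof}

The converse is more delicate. An edge may have been contracted at positions that are now out of date. The edges that repair this may themselves have been contracted at outdated positions. The levels of edges show that this reasoning is not circular.

For a view $\sigma$ below the log and $i\ge0$, form the graph that joins $\pos_\sigma(\xi)$ and $\pos_\sigma(\eta)$ for each edge $\{\xi,\eta\}\in\In(\sigma)$ of level greater than $i$. Write $u\approx^i_\sigma v$ if $u$ and $v$ are connected in this graph. If $j\ge i$, then $u\approx^j_\sigma v$ implies $u\approx^i_\sigma v$.

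\begin{lemma}\label{lem:late}
Let $\tau$ be a view of a child of a room $I$ on level $\ell\ge1$. Let $\rho$ be a view of $I$ with $\tau^-\subseteq\rho\subseteq\tau^+$. Then $\phi_\rho(u)\approx^\ell_\tau\phi_{\tau^+}(u)$ for every $u$.
\end{lemma}

\begin{proof}
Consider the path in the top forest from the root of $u$ in $\rho$ to its root in $\tau^+$. If the path has any links, the first is not in $\rho$. By Lemma \ref{lem:forest}(ii), none of them is. So all of them give edges in $\Link(\tau^+)\setminus\Link(\tau^-)$. These edges have level $\ell+1$, and they join the names of consecutive nodes of the path.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\sigma$ be a view of a room on level $\ell\ge1$.
\begin{enumerate}
\item[(i)] If $\rho\subseteq\sigma$ is a view of the same room and $\xi$ is a point of level $i\le\ell$, then $\pos_\rho(\xi)\approx^i_\sigma\pos_\sigma(\xi)$.
\item[(ii)] If $\tau$ is a view of a child room with $\tau^+=\sigma$, and $0\le i\le\ell$, then $u\approx^i_\sigma v$ implies $\phi_\sigma(u)\approx^i_\tau\phi_\sigma(v)$.
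\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds on level $1$, where positions are constant. We show that (i) implies (ii) on the same level, and that together they imply (i) on the next level.

\emph{Proof of (ii).} Use downward induction on $i$. The case $i=\ell$ is trivial, because no edge of $\In(\sigma)$ has level greater than $\ell$. Let $i<\ell$. It suffices to treat the case that $u$ and $v$ are the positions in $\sigma$ of one edge $e\in\In(\sigma)$ of level $j>i$.

If $e\notin\Done(\tau^-)$, then $e\in\In(\tau)$. Its positions in $\tau$ are $\phi_\sigma(u)$ and $\phi_\sigma(v)$, and we are finished.

Otherwise $e\in\Done(\sigma)$. By causality, rule 2 applied to $e$ at some depth $d$ in a view contained in $\sigma$. The pins of $e$ at depths $0,\dots,d$ were also computed from such views. Let $a_k,b_k$ be the ends pinned at depth $k$, and let $a_{d+1}=b_{d+1}$ be the common name found by rule 2.

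By (i), $a_0\approx^j_\sigma u$ and $b_0\approx^j_\sigma v$. Since $j>i$, the induction hypothesis gives $\phi_\sigma(a_0)\approx^i_\tau\phi_\sigma(u)$ and $\phi_\sigma(b_0)\approx^i_\tau\phi_\sigma(v)$. It remains to connect $\phi_\sigma(a_0)$ with $\phi_\sigma(b_0)$. For this we may use any edges of $\New(\sigma)$, since they lie in $\In(\tau)$ and have level at least $\ell>i$.

Let $r$ and $s$ be the roots found at depth $0$, so that $\bar r=a_1$ and $\bar s=b_1$. If $r=s$, then $\phi_\sigma(a_0)=\phi_\sigma(b_0)$. Otherwise both are heavy. Either rule 6 applied, or they are the two nodes with one name and Lemma \ref{lem:forest}(iii) applies.

If $r$ is starred, then $\phi_\sigma(a_0)=a_1$. If it is not, then $\phi_\sigma(a_0)=\phi_\sigma(a_1)$, and the edge of $\f{heavy}(\eps,a_1)$ has positions $\phi_\sigma(a_1)$ and $a_1$ in $\tau$. In both cases $\phi_\sigma(a_0)\approx^i_\tau a_1$. For $1\le k\le d$, the element $a_{k+1}$ names an ancestor of $a_k$ in a forest of depth $k$. By Lemma \ref{lem:forest}(iii), edges of $\f{out}$ facts connect the two. Hence $\phi_\sigma(a_0)\approx^i_\tau a_{d+1}$. In the same way $\phi_\sigma(b_0)\approx^i_\tau b_{d+1}=a_{d+1}$.

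\emph{Proof of (i) on level $\ell+1$.} Let $\tau'\subseteq\tau$ be views of a room on that level, and put $\rho=\tau'^+$ and $\sigma=\tau^+$. A point of level $\ell+1$ has a constant position. For a point $\xi$ of level $i\le\ell$,
\[
\pos_{\tau'}(\xi)=\phi_\rho(\pos_\rho(\xi))
\approx^i_\tau\phi_\sigma(\pos_\rho(\xi))
\approx^i_\tau\phi_\sigma(\pos_\sigma(\xi))=\pos_\tau(\xi).
\]
The first connection is Lemma \ref{lem:late}. The second follows from (i) and (ii) on level $\ell$.
\end{proof}

\begin{lemma}\label{lem:min}
For each room below the log and each element $z$, there is an element $b$ such that every view $\sigma$ of the room satisfies $\mu_{\sigma^+}(b)\le z$ and $b\approx^0_\sigma\pos_\sigma(1,z)$.
\end{lemma}

\begin{proof}
On level $1$ take $b=z$. Suppose $b$ works for room $I$. Let $\tau_0$ be the first view of a child of $I$, and let $\rho=\tau_0^+$. We show that $b'=\phi_\rho(b)$ works for the child.

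Consider the path from $b$ to its root in the top forest of $\rho$. Its first link, if any, carries an element at most $z$, because $\mu_\sigma(b)\le z$ in every view $\sigma$ of $I$. By Lemma \ref{lem:forest}(ii), so does each later link. Hence $\mu_\sigma(b')\le z$ for every view $\sigma\supseteq\rho$ of $I$.

Now let $\tau$ be any view of the child, and let $\sigma=\tau^+$. Then $\tau^-\subseteq\rho\subseteq\sigma$, so $\mu_{\tau^+}(b')\le z$. Lemmas \ref{lem:late} and \ref{lem:key}(ii) give
\[
b'\approx^0_\tau\phi_\sigma(b)\approx^0_\tau\phi_\sigma(\pos_\sigma(1,z))=\pos_\tau(1,z).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cert}
If certificate $C$ is built from view $\tau$, then $\textit{least}(C,x)$ is the smallest $z$ with $z\equiv_\tau x$.
\end{lemma}

\begin{proof}
In any view $\sigma$ below the log, $x\equiv_\sigma y$ implies $\pos_\sigma(1,x)\approx^0_\sigma\pos_\sigma(1,y)$. This holds on level $1$, where the input consists of the pairs in $E(\sigma)$. Lemma \ref{lem:key}(ii) carries it to each later level.

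Let $z$ be the smallest element equivalent to $x$. The component of $\pos_\tau(1,x)$ then contains $\pos_\tau(1,z)$, and so it contains the element $b$ of Lemma \ref{lem:min}. Thus $\textit{least}(C,x)\le z$. By Lemma \ref{lem:sound}, $\textit{least}(C,x)\equiv_\tau x$, so equality holds.
\end{proof}

\begin{theorem}\label{thm:lin}
The algorithm is linearizable, with the smallest element of each set as its representative. Each process has at most $n-1$ visitors.
\end{theorem}

\begin{proof}
Define the abstract partition at any time to be the one generated by the published version of the log. Different certificates may be written into $\mathit{Cert}[s]$. One is written before $\mathit{Pub}$ takes the value $s$, and by Lemma \ref{lem:cert} all give the right answers. We linearize each query, and each unite that returns after its initial test, at its read of $\mathit{Pub}$.

We linearize a visitor at the moment its pair is first published, breaking ties arbitrarily. This moment follows its initial test, which found its arguments apart. Each view $\sigma$ that the visitor carries has its pair in $E(\sigma)$, so the moment precedes its return. Every published pair belongs to a unite that has started. Thus the linearized unites generate exactly the abstract partition.

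A visitor starts only when there are at least two sets, and the number of sets falls before it returns. This gives the bound of $n-1$. By induction on the length of the execution, it also justifies the length of the identifiers.
\end{proof}

\section{Upper Bounds}

Fix a finite execution with $m'\ge1$ visitors. By Theorem \ref{thm:lin}, $m'<np\le n^2$.

\subsection{The Size of a Room}

\begin{lemma}\label{lem:new}
Suppose every view of a room on level $\ell$, $1\le\ell<H$, has at most $W_\ell$ input edges. Then every view $\sigma$ of the room has $|\New(\sigma)|\le\theta_\ell$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:mono}, the room has at most $W_\ell$ input edges in all. At each depth, an edge registers only on the two paths that start at its pinned ends. So there are at most $2\lambda(L+1)W_\ell$ $\f{use}$ facts. The number of $\f{heavy}$ facts, over all classes, is therefore at most
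\[
2\lambda(L+1)W_\ell/\Delta=\theta_\ell/3 .
\]

Let $c\ne\eps$. By induction on time, every unstarred node that takes part in a link of $F_c$ is a pinned end in class $c$. By rule 6 and Lemma \ref{lem:forest}(iii), it has a $\f{heavy}$ fact in the class obtained by deleting the last bit of $c$. Each $\f{heavy}$ fact accounts for at most two such nodes. Each node becomes a child at most once, and so causes at most one $\f{out}$ fact. Hence there are at most $2\theta_\ell/3$ $\f{out}$ facts.
\end{proof}

\begin{lemma}\label{lem:size}
In a room on level $\ell\ge1$, the input sizes of any two views differ by less than $w_\ell$, and every view has at most $W_\ell$ input edges.
\end{lemma}

\begin{proof}
For views $\rho\subseteq\sigma$ of the parent, let
\[
h(\rho,\sigma)=|\In(\sigma)|+|\New(\sigma)|+|\Link(\sigma)|-|\Done(\rho)|-|\Link(\rho)|.
\]
By (\ref{eq:in}) and Lemma \ref{lem:mono}, $|\In(\tau)|=h(\tau^-,\tau^+)$. Enlarging $\sigma$ or shrinking $\rho$ increases $h$ by at most the increase in $t(\sigma)-t(\rho)$. All visitors of the room computed the same $j$, so $t(\tau^+)-t(\tau^-)<w_\ell$. This proves the first claim. Comparing with $h(\tau^+,\tau^+)$ also gives
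\begin{equation}\label{eq:size}
|\In(\tau)|\le|\Pend(\tau^+)|+|\New(\tau^+)|+w_\ell .
\end{equation}

We prove the second claim by induction. On level $1$ there are at most $n^2\le W_1$ input edges. Suppose it holds on level $\ell<H$. By causality, a closed view on that level contains a view with at most $\theta_\ell$ pending edges. By the first claim, it has at most $\theta_\ell+w_\ell$ pending edges itself. Visitors leave only with closed views. So by (\ref{eq:size}) and Lemma \ref{lem:new}, an input on level $\ell+1$ has size at most $2\theta_\ell+w_\ell+w_{\ell+1}\le4\theta_\ell=W_{\ell+1}$.
\end{proof}

\subsection{The Number of Rooms}

Capacities fall by a factor of $\lambda$ per level. The next lemma shows that disagreement among the visitors makes a room branch by only slightly more than this factor.

\begin{lemma}\label{lem:window}
For a room on level $\ell$, $1\le\ell<H$, the values $\lfloor t(\sigma)/w_{\ell+1}\rfloor$ over its closed views $\sigma$ lie among $\lambda+2$ consecutive integers.
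\end{lemma}

\begin{proof}
No round starts after the first closed view becomes current. From then on, each of the at most $q_\ell$ visitors can add only its $\f{enter}$ fact and the at most $2D$ facts of one unfinished round. The input grows by less than $w_\ell$. So the clock grows by less than $w_\ell+(2D+1)q_\ell=(\lambda+1)w_{\ell+1}$.
\end{proof}

Let $N_\ell$ be the number of rooms entered on level $\ell$. Let $\ell_0$ be the last level with $q_{\ell_0}\ge m'$. It exists because $q_1\ge n^2$.

\begin{lemma}\label{lem:rooms}
No round occurs on levels $1,\dots,\ell_0$, and $\sum_{\ell>\ell_0}N_\ell q_\ell=O(\lambda^2m')$.
\end{lemma}

\begin{proof}
We claim that each level $\ell$ with $1\le\ell\le\ell_0$ has at most one entered room. This room has at most $m'$ input edges and no facts other than $\f{enter}$ and $\f{closed}$ facts.

By induction, the clock of the parent is at most $2m'+1<w_\ell$, so every visitor computes $j=0$. No knock returns more than $m'\le q_\ell$, so $\pi$ stays empty. The input consists of edges from the log. It has size at most $m'\le\theta_\ell$, so no round starts. This proves the claim.

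Suppose $\ell_0<H$. Then $N_{\ell_0}q_{\ell_0}<\lambda m'$. Let $k_\ell$ be the number of knocks on level $\ell$. A visitor is turned away at most $2\lambda$ times in all, and admitted at most $H$ times. So $\sum_\ell k_\ell\le3\lambda m'$.

Consider an entered room $(I,j,\pi)$ on level $\ell+1$. Either $\pi$ is the prefix with which all visitors entered $I$, or the door for $\pi$ with its last bit deleted turned someone away. By Lemma \ref{lem:window}, there are at most $(\lambda+2)N_\ell$ rooms of the first kind. A door that turns someone away receives more than $q_{\ell+1}$ knocks. So there are at most $2k_{\ell+1}/q_{\ell+1}$ rooms of the second kind. Therefore
\[
N_{\ell+1}q_{\ell+1}\le(1+2/\lambda)N_\ell q_\ell+2k_{\ell+1}.
\]
Since $H\le\lambda$ and $(1+2/\lambda)^\lambda<8$, we get $N_\ell q_\ell\le56\lambda m'$ for each $\ell\ge\ell_0$. Summing over levels gives the lemma.
\end{proof}

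\subsection{The Number of Rounds}

Fix a level $\ell$ with $1\le\ell<H$, and omit it from subscripts. Let $M=29\lambda(L+1)$ and $T=T_\ell=3MW$. The table has a row $(\mathit{id},k)$ for every identifier and every $k\le T_1$, so its size is polynomial in $n$.

We regard two moves of an edge as the same if they pin at the same depth, or if they insert the same fact by rules 2--4, or if they link the same nodes of the same forest with the same locks. The \emph{resources} of a pending edge $e$ in a view are $e$ itself and the nodes that its move would lock. There are at most three. They are determined by $e$ and the facts in the view.

\begin{lemma}\label{lem:moves}
The following hold in each room on level $\ell$.
\begin{enumerate}
\item[(i)] In any view, each resource belongs to at most $\Delta$ pending edges.
\item[(ii)] Each edge has at most $M$ distinct moves over all views, and each view has at most $T$ facts.
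\item[(iii)] If an attempt for $e$ finishes with no failed try, its move is not the move of $e$ in any view read afterward.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If the move of $e$ locks node $v$, then rules 3 and 4 did not apply. So $e$ is one of fewer than $\Delta$ edges registered at $v$.

(iii) After the attempt, the pin or the other inserted fact is present, or one of the locked nodes is no longer a root.

(ii) At a fixed depth, the roots $r$ and $s$ move up paths of at most $\lambda$ nodes, and a node changes from light to heavy at most once. So the pair of roots, together with their status as light or heavy, takes at most $4\lambda$ values. For each value, rules 2--6 offer at most seven moves. With rule 1, the total is at most $28\lambda(L+1)+1\le M$.

All attempts at one move of one edge produce at most two distinct facts. So the room has at most $2MW+q+1\le T$ facts.
\end{proof}

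The adversary knows the table, so it can cause some collisions among attempts. But everything that determines the collisions can be described with $O(\lambda)$ bits per round, while each round makes $D$ choices. If $D$ is a large enough multiple of $\lambda$, the adversary cannot spoil most of the choices.

\begin{lemma}\label{lem:table}
There is a choice of $D=\Theta(\lambda)$ for which a uniformly random table is, with probability at least $1-1/n$, \emph{good}: in no execution does any room on any level $\ell$ start $T_\ell$ rounds.
\end{lemma}

\begin{proof}
Suppose that, with some table, a room on level $\ell$ starts $T$ rounds. Cut off the execution at the start of the $T$th. Order the $TD$ attempts of these rounds, whether executed or not, by the starts of their rounds and then by their order within a round. The resources of an attempt are those of its edge in the view of its round.

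Call an attempt \emph{unlucky} if it shares a resource with an earlier attempt that belongs to the same round, or to a round still unfinished when its own round starts. Call it \emph{clean} if it shares no resource with any other attempt of the same round or of an overlapping round.

\emph{At least $TD/8$ attempts are unlucky.} An attempt that is neither unlucky nor clean shares a resource with a later attempt of the same or an overlapping round. That later attempt is unlucky. Charge the first attempt to it and to the shared resource. No two attempts are charged to the same pair, since the later of the two would itself be unlucky. So if fewer than $TD/8$ attempts are unlucky, more than $TD/2$ are clean.

At most $q$ rounds are unfinished. Hence more than $D(T/2-q)>T/3=MW$ clean attempts lie in finished rounds. By Lemma \ref{lem:lock}, none of them has a failed try. Two of them for the same edge lie in rounds that do not overlap, so their moves differ by Lemma \ref{lem:moves}(iii). This contradicts Lemmas \ref{lem:size} and \ref{lem:moves}(ii).

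\emph{There are few transcripts.} The \emph{transcript} of the room consists of two lists. The first contains each fact and each input edge of the current view, with the size of the first view in which it appears. The second contains the starts and ends of the $T$ rounds in order of time, each with its visitor's identifier and the size of its view.

A transcript has at most $4T$ entries. A fact other than an $\f{enter}$ fact has $O(\lambda)$ bits, and a room has fewer than $n^2$ $\f{enter}$ facts. So sizes of views, and hence all entries, have $O(\lambda)$ bits, with a constant that does not depend on $D$. Thus at most $2^{K\lambda T}$ transcripts arise on level $\ell$, over all tables, executions, and rooms. Here $K$ is an absolute integer constant. We set $D=(K+1)\lambda$.

\emph{A fixed transcript is unlikely to have many unlucky attempts.} Fix a transcript that arises for some table. It determines which rounds overlap. For each round it determines the sorted list of pending edges, their resources, and the row used. Different rounds use different rows. So the transcript together with an arbitrary table determines a sequence of attempts and which of them are unlucky. This is so whether or not that table can produce the transcript.

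Choose the table at random, and expose its entries in the order of the attempts. An attempt must avoid the resources of at most $qD$ earlier attempts. By Lemma \ref{lem:moves}(i), this excludes at most $3qD\Delta$ of its $P>\theta$ pending edges. Since $P\le2^L$, each edge is chosen with probability at most $2/P$. So, conditioned on all earlier entries, the attempt is unlucky with probability at most $6qD\Delta/\theta<2^{-16}$. A union bound over sets of attempts shows that at least $TD/8$ are unlucky with probability at most
\[
2^{TD}\cdot2^{-16TD/8}=2^{-TD}.
\]

A table that is not good makes this event happen for some transcript on some level. The probability of that is at most
\[
\sum_\ell2^{K\lambda T_\ell-DT_\ell}=\sum_\ell2^{-\lambda T_\ell}\le\lambda2^{-2\lambda}\le1/n.\qedhere
\]
\end{proof}

We fix a good table. The algorithm is then deterministic.

\subsection{The Total Work Bound}

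\begin{lemma}\label{lem:cost}
The algorithm needs $n^{O(1)}$ registers of $O(\lambda)$ bits. A query takes $O(\lambda^2)$ steps, and a round takes $O(\lambda^4)$ steps. A visitor takes $O(\lambda^8)$ steps outside its rounds.
\end{lemma}

\begin{proof}
We address a room by its level, its prefix $\pi$, and two numbers for each room on the path to it: $j\bmod(\lambda+2)$ and the length of the prefix. By Lemma \ref{lem:window}, and because $j=0$ on level $1$, this distinguishes all the rooms used in an execution. An address has $O(\lambda+H\lg\lambda)=O(\lambda)$ bits and determines the address of the parent. Each room needs $n^{O(1)}$ registers.

By Lemma \ref{lem:set}, each of the following takes $O(\lambda)$ steps in a given view: testing for a fact, finding $\tau^-$ or $\tau^+$, finding a deepest pin, counting registrations, and finding the smallest element carried into a node. So a value of $\mu$ takes $O(\lambda^2)$ steps.

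To find a root in a view, follow the $\mathit{par}$ registers, reading at most $\lambda$ link facts. Every link in the view has already been written there. By Lemma \ref{lem:forest}(ii), the links that are in the view form a prefix of those read. Binary search finds this prefix in $O(\lambda\lg\lambda)$ steps. A position therefore takes $O(H\lambda\lg\lambda)=O(\lambda^2)$ steps, and so does a query.

In (\ref{eq:in}), and in the definition of $\Pend$, each subtracted set is contained in the set it is subtracted from. So we can count the input or pending edges below a given string with $O(1)$ counts per level, which is $O(\lambda^2)$ steps. Selecting an edge by binary search takes $O(\lambda^3)$ steps. Thus an attempt takes $O(\lambda^3)$ steps, and a round takes $O(\lambda^4)$.

Outside its rounds, a visitor does $O(\lambda)$ insertions and counts. It also lists at most $W_H=O(\lambda^5)$ edges for its certificate, at $O(\lambda^3)$ steps each.
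\end{proof}

A single visitor might still do all the rounds of a large room. We cap its cost with a \emph{timeout}. A visitor that spends $p\lambda^2$ steps after reading its view of the log, without completing a certificate, abandons its descent. To the rooms it is simply a visitor that has stalled. None of our arguments limits the number of stalled visitors.

Let $s$ be the size of the visitor's view of the log. After a timeout it reads $s_0=\mathit{Pub}$, and it returns if $s_0\ge s$. Otherwise, each pair in version $s$ but not in version $s_0$ belongs to a unite that was in progress at that read. So there are at most $p$ such pairs. The visitor lists them by binary search on differences of counts, in $O(\lambda^2)$ steps each. It adds them to $\mathit{Cert}[s_0]$ as described next, and it publishes the result as a certificate for version $s$.

For this purpose each certificate also holds a sequential set union structure, which consists of singletons in a newly built certificate. This structure uses linking by size and stores minima at the roots. The extended certificate answers $x$ with the minimum of the set containing the old value $\textit{least}(C,x)$. To add a pair, we unite the old values of its two elements. We keep the structure in a binary trie and update it by path copying \cite{DSST89} into the visitor's own registers, so no existing certificate changes. A query or an addition costs $O(\lambda^2)$ steps.

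Every certificate still gives the minima for its version, and every visitor's pair is published before it returns. So Theorem \ref{thm:lin} continues to hold. The work after a timeout is $O(p\lambda^2)$, which we charge to the steps that preceded it.

\begin{theorem}\label{thm:main}
For $2\le p\le n$ there is a deterministic, linearizable, bounded wait-free algorithm for disjoint set union that uses only $n^{O(1)}$ read/write registers of $O(\log n)$ bits and a fixed, non-explicit table of size $n^{O(1)}$. The representative of a set is its smallest element, and unites return no value. Under every schedule:
\begin{enumerate}
\item[(i)] each find or same-set takes $O(\log^2n)$ steps, all of them reads;
\item[(ii)] each unite takes $O(p\log^2n+\log^3n)$ steps;
\item[(iii)] $m$ operations, $u$ of them unites, do $O(m\log^2n+\min\{u,np\}\log^{13}n)$ total work.
\end{enumerate}
\end{theorem}

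\begin{proof}
Theorem \ref{thm:lin} gives linearizability. Lemma \ref{lem:cost} gives the space bound and (i). The timeout and the cost of one insertion into the log give (ii).

By Lemma \ref{lem:table}, a room on level $\ell$ starts fewer than $T_\ell=O(\lambda^7q_\ell)$ rounds. By Lemma \ref{lem:rooms}, there are $O(\lambda^9m')$ rounds in all. By Lemma \ref{lem:cost}, they take $O(\lambda^{13}m')$ steps, and all other work is $O(\lambda^2m+\lambda^8m')$. Timeouts increase the total by at most a constant factor. Finally, $m'\le\min\{u,np\}$.
\end{proof}

Now consider an asynchronous network with reliable channels, $p$ clients, and $2f+1$ servers, where $f\ge1$. Any clients and at most $f$ servers may crash. In this network an atomic multi-writer register can be emulated deterministically with two round trips to the servers per access \cite{ABD95,LS97}. A message carries an address, a value, a write counter, a client number, and a request number.

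\begin{corollary}
In such a network, with $p\le n$ and the table of Theorem \ref{thm:main}, disjoint set union has a deterministic linearizable implementation in which every operation of a correct client finishes and the servers only store register values. A query takes $O(\log^2n)$ round trips. Any $m$ operations, $u$ of them unites, use $O(f(m\log^2n+u\log^{13}n))$ messages of $O(\log(n+m))$ bits.
\end{corollary}

\begin{proof}
Emulate each register of Theorem \ref{thm:main}. The counters are bounded by the total work.
\end{proof}

\section{A Lower Bound on Changes of Representative}

With linking by rank or size, the representative of an element changes at most $\lg n$ times. One might hope to keep this property and find a cleverer way to do the links. This cannot be done, at any cost in steps.

We use the impossibility of set agreement \cite{BG93,HS99,SZ00}. It says that no deterministic wait-free read/write algorithm lets each of $p$ processes output the number of a process that has taken a step, in such a way that at most $p-1$ distinct numbers are output in every execution.

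\begin{theorem}
Let $2\le p\le n$. Every deterministic, wait-free, linearizable read/write algorithm for disjoint set union, however it chooses representatives, has an execution in which the set of one element has $p$ different representatives over time.
\end{theorem}

\begin{proof}
Number the processes $0,\dots,p-1$. Process $i$ announces itself in an atomic snapshot object, which can be built from registers \cite{AADGMS93}. It scans to obtain the set $U_i$ of processes that have announced themselves. It does $\textit{unite}(i,j)$ for each $j\in U_i$, and then outputs $\textit{find}(i)$.

Only the numbers of processes that have taken a step are ever united, so each output is such a number. By the impossibility of set agreement, some execution has $p$ distinct outputs. In that execution the sets $U_i$ are nonempty and nested, so some $x$ belongs to all of them. When the find of process $i$ takes effect, $i$ and $x$ are in one set. Hence each of the $p$ outputs is at some time the representative of $x$.
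\end{proof}

In particular, suppose the representatives are the roots of one forest and change only by links. Then the union forest, which records the links and ignores compaction, can be forced to have a path of $p$ nodes. Our algorithm avoids this by discarding the forests of small rooms and building new ones.

\section{Remarks and Open Problems}

We have shown that synchronization primitives save at most a factor polylogarithmic in $n$ in the amortized cost of set union, given polynomial space and a suitable table. The result concerns what registers can do in principle. With its exponent and its use of space, the algorithm is not a practical substitute for those that use CAS.

We do not know whether unites and finds can both take polylogarithmically many steps in the worst case. In our algorithm, $p-1$ visitors can put their pairs in the log and stall, and the remaining process must then account for all of them.

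Our overhead is polylogarithmic in $n$, while that of Jayanti and Tarjan is logarithmic in $p$. Is there a read/write algorithm whose amortized cost is an inverse-Ackermann function of $n$ times a polylogarithmic function of $p$? The lower bounds of \cite{JTB19,JT21} allow CAS, so they do not show that giving it up costs anything.

The table is the only non-explicit part of the algorithm. A bad table cannot cause a wrong answer, since Section 6 does not depend on it. An efficient construction of a good table would be of interest, as would an algorithm that uses nearly linear space.

Finally, our method works because the difference between two partial results is a small instance of the original problem. It would be useful to know which other objects with commuting updates have this property. It would also be useful to know whether some such object has a polylogarithmic implementation from CAS but none from small registers.

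\end{document}
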